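# DOMAINS THAT ALLOW FORWARD BREGMAN PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of forward Bregman projections starts from a Legendre function whose Bregman distance is jointly convex. We ask which closed convex sets with nonempty interior are, up to boundary points, the domain of such a function. In dimension at most three, every semialgebraic one is. In dimension four this fails: the nonnegative trigonometric polynomials of degree at most two with mean one carry no Legendre function whose Bregman distance is even convex in its second argument. It follows that the cones of nonnegative forms and of sums of squares, in two or more variables, qualify in degree two and in no higher degree. Finally, consider a generic compact set defined in $\mathbb R^n$ by linear inequalities indexed smoothly by a closed $m$-manifold, where $n\ge m+3$. We show that it qualifies if and only if every active index at every point is nondegenerate.

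**Key words.** Bregman distance, Bregman retraction, forward Bregman projection, joint convexity, Legendre function, nonnegative polynomial, semialgebraic set, semi-infinite programming

**AMS subject classifications.** 90C25, 90C34, 52A41, 14P10

## 1. Setting, problem statement, and motivation.

The following objects are fixed from now on:
$$X\text{ is a Euclidean space of dimension }n, \tag{1.1}$$
and
$$K\subset X\text{ is closed and convex, with }U=\operatorname{int}K\neq\varnothing. \tag{1.2}$$
"Smooth" means $C^\infty$. A differentiable convex function $f$ on $U$ has the Bregman distance
$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle. \tag{1.3}$$
Minimizing $D_f$ over a convex set in the first argument gives the backward Bregman projection. Minimizing in the second argument gives the forward one.

Bauschke and Combettes [4] proved that the two kinds of projection can be mixed freely to solve convex feasibility problems. They work with a Legendre function $f$ such that $\operatorname{dom}f^*$ is open. With $U=\operatorname{int}\operatorname{dom}f$, they say that $f$ *allows forward Bregman projections* if
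$$f\in C^2(U),\qquad D_f\text{ is convex on }U^2,\qquad D_f(x,\cdot)\text{ is strictly convex on }U\text{ for all }x\in U. \tag{1.4}$$
These assumptions come from Bauschke and Noll [6]. Joint convexity also underlies the alternating minimization methods of [5], [7], and [8]. Minimization in the second argument remains in use; see, e.g., [16].

A principal reason for using a Bregman distance is that the iterates stay in $U$, so that $K$ is enforced without being projected upon. The user is therefore given $K$ and must find $f$. This leads to our problem:
$$\text{for which }K\text{ is there a Legendre function with }\operatorname{int}\operatorname{dom}f=U\text{ that satisfies (1.4)?} \tag{1.5}$$
We call such sets *admissible* (Definition 2.2). The examples in [4] are the whole space, the orthant, and the cube. The semidefinite cone is another, by the joint convexity of quantum relative entropy [15].

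We prove the following.

* Every semialgebraic $K$ is admissible if $n\le3$. For each $n\geq4$, some compact semialgebraic $K$ is not (Theorem 4.2).
* For a generic compact set given by linear inequalities indexed smoothly by a closed $m$-manifold, with $n\ge m+3$, admissibility is equivalent to nondegeneracy of all active indices (Theorem 4.3).
* The cones of nonnegative forms and of sums of squares, of degree at least four in at least two variables, are not admissible (Application 5.1).

The negative results exclude every essentially smooth convex $f$ for which $D_f$ is merely convex in its second argument. This weaker property is necessary for the averaging step in the parallel methods of [4] to be a Bregman retraction (Remark 2.3). On these domains, then, no choice of function makes that framework available.

Earlier work on convex Bregman distances tests a given function; see Bauschke and Borwein [3] and, for matrix functions, Pitrik and Virosztek [19]. The closest result on domains is due to Pauwels [18]. He shows that a continuous Legendre function on a convex body is a Bregman function exactly when it is strictly convex on the body and the body is a polytope. That concerns a different property, namely the behavior of $D_f$ along sequences tending to the boundary.

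Section 2 collects the tools. Section 3 introduces two geometric notions, regular families and flat turning arcs, which account for existence and nonexistence respectively. The main theorems are in Section 4, and Section 5 treats specific sets.

## 2. Preliminary results.

Let $e\in U$. A differentiable convex function $\varphi$ on $U$ is *steep* at $x\in\operatorname{bdry}K$ if
$$\langle\nabla\varphi(x+\tau(e-x)),e-x\rangle\to-\infty\quad\text{as }\tau\downarrow0. \tag{2.1}$$

**FACT 2.1** ([20, Theorem 26.1 and Lemma 26.2]). *Let $f$ be proper, closed, and convex, and differentiable on $\operatorname{int}\operatorname{dom}f=U$. For any choice of $e\in U$, the function $f$ is essentially smooth if and only if it is steep at every point of $\operatorname{bdry}K$.*

We identify a convex function on $U$ with its closure.

**DEFINITION 2.2.** *The set $K$ is* admissible *if some Legendre function $f$, with $\operatorname{int}\operatorname{dom}f=U$ and $\operatorname{dom}f^*$ open, satisfies (1.4). It is* weakly admissible *if there is an essentially smooth closed convex $f$ with $\operatorname{int}\operatorname{dom}f=U$ such that*
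$$D_f(c,\cdot)\text{ is convex on }U\text{ for every }c\in U. \tag{2.2}$$

Admissible sets are weakly admissible.

**REMARK 2.3.** Let $f$ be Legendre, and equip $X^2$ with the function $\frac12f(y_1)+\frac12f(y_2)$, as in [4, Example 3.16]. The forward projection onto the diagonal is the arithmetic mean, whatever $f$ is [1, Proposition 1]. If this map is a Bregman retraction in the sense of [4, Definition 3.1], then
$$D_f\big(c,\tfrac12(y_1+y_2)\big)\le\tfrac12D_f(c,y_1)+\tfrac12D_f(c,y_2)\qquad(c,y_1,y_2\in U).$$
By continuity, this is (2.2).

**PROPOSITION 2.4** (sections). *Let $A$ be an affine subspace that meets $U$. If $K$ is admissible, or weakly admissible, then so is $K\cap A$ as a subset of $A$.*

*Proof.* Take $e\in A\cap U$. Relative to $A$, the interior of $K\cap A$ is $U\cap A$, and its boundary lies in $\operatorname{bdry}K$. Restrict $f+\frac12\|\cdot\|^2$ to $A$. This preserves (1.4), (2.1), and (2.2), and the restriction has an everywhere finite conjugate. ∎

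**EXAMPLE 2.5.** The positive semidefinite cone is admissible. One may take $f(x)=\operatorname{tr}(x\ln x)+\frac12\|x\|^2$, since the first term is Legendre [2] and has a jointly convex Bregman distance [15].

The next proposition expresses (2.2) through third derivatives. Inequality (2.3) is the differential test for separate convexity; compare [3]. Item (i) parallels the long-step Hessian estimates for barriers in [12] and [17].

**PROPOSITION 2.6.** *Suppose $f$ is convex and smooth on a neighborhood of $K$ and satisfies (2.2). Then, for all $x,c\in K$,*
$$Q_{x,c}:=\nabla^2f(x)+\nabla^3f(x)[x-c]\succeq0. \tag{2.3}$$
*Moreover, the following hold.*

(i) *The map $\tau\mapsto\tau\nabla^2f(c+\tau(x-c))$ is nondecreasing on $[0,1]$.*

(ii) *If $c\pm d\in K$, then $\big|\nabla^3f(x)[d,u,v]\big|^2\le Q_{x,c}[u,u]\,Q_{x,c}[v,v]$ for all $u,v\in X$.*

*Proof.* The gradient of $D_f(c,\cdot)$ at $x$ is $\nabla^2f(x)(x-c)$, so its Hessian is $Q_{x,c}$. This gives (2.3) on $U^2$, and on $K^2$ by continuity.

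(i): The derivative of the map is $Q_{c+\tau(x-c),c}$.

(ii): Put $Q=Q_{x,c}$ and $B=\nabla^3f(x)[d]$. Then (2.3) at $c\pm d$ gives $-Q\preceq B\preceq Q$. By polarization, $2|B[u,v]|\le Q[u,u]+Q[v,v]$. Replace $(u,v)$ by $(\lambda u,v/\lambda)$ and take the infimum over $\lambda>0$. ∎

We now prepare the constructions. For an open convex set $O$, let $\mathcal J(O)$ be the class of smooth $\varphi\colon O\to\mathbb R$ such that
$$(x,v)\mapsto\nabla^2\varphi(x)[v,v]\quad\text{is convex.}$$
This property is preserved by positive combinations and by composition with affine maps. Each such $\varphi$ is convex. Its Bregman distance is jointly convex, because
$$D_\varphi(x,y)=\int_0^1(1-\theta)\,\nabla^2\varphi(y+\theta(x-y))[x-y,x-y]\,d\theta. \tag{2.4}$$

Let $\mathcal L$ be the cone of affine functions that are nonnegative on $K$. Call a set $\Sigma\subset\mathcal L\smallsetminus\{0\}$ *resolvable* if there is a sequence $(\varphi_j)$ in $\mathcal J(U)$ with the following property: whenever a member of $\Sigma$ vanishes at $x\in K$, some $\varphi_j$ is steep at $x$. Countable unions of resolvable sets are resolvable. So is each singleton $\{\ell\}$, as $\ell\ln\ell$ shows.

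**PROPOSITION 2.7** (gluing). *Suppose $\Sigma$ is resolvable and every boundary point of $K$ is a zero of some member of $\Sigma$. Then $K$ is admissible, with a function $f$ that is smooth on $U$ and has $\operatorname{dom}f^*=X$.*

*Proof.* Subtract affine functions so that $\varphi_j(e)=0$ and $\nabla\varphi_j(e)=0$. Then $\varphi_j\ge0$, and the scalar product in (2.1) is nonpositive for each $\varphi_j$. Choose $\varepsilon_j>0$ decreasing so fast that
$$f=\tfrac12\|\cdot-e\|^2+\sum_j\varepsilon_j\varphi_j$$
converges, with all derivatives, uniformly on compact subsets of $U$. Then $f\in\mathcal J(U)$, and $f$ is steep at every boundary point. The quadratic term makes $f$ and each $D_f(x,\cdot)$ strictly convex, and it makes $f^*$ finite everywhere. Now use Fact 2.1 and (2.4). ∎

## 3. Regular families and flat turning arcs.

### 3.1. Regular families.

**DEFINITION 3.1.** *Let $\Omega\subset\mathbb R^m$ be open and let $s\mapsto\ell_s$ be a smooth map from $\Omega$ to $\mathcal L\smallsetminus\{0\}$. Let $V$ be a vector space that is spanned by elements of $\mathcal L$ and contains every $\ell_s$. The family is* regular *at $s_0$, relative to $V$, if the Hessian of $s\mapsto y(\ell_s)$ at $s_0$ is positive definite for every nonzero linear functional $y$ on $V$ such that*
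$$y\ge0\text{ on }V\cap\mathcal L\qquad\text{and}\qquad y(\ell_{s_0})=0.$$

Suppose $K$ is compact and $V$ consists of all affine functions. Then the nonzero functionals that are nonnegative on $\mathcal L$ are the positive multiples of evaluations at points of $K$. Regularity then means that
$$x\in K\text{ and }\ell_{s_0}(x)=0\quad\Longrightarrow\quad\nabla_s^2\,\ell_s(x)\big|_{s=s_0}\succ0. \tag{3.1}$$
Smaller spaces $V$ are useful when all the $\ell_s$ vanish at one point, such as the apex of a cone.

**PROPOSITION 3.2.** *The set of those $\ell_s$ for which the family is regular at $s$ is resolvable.*

*Proof.* The proof has five steps.

*Step 1: Passage to a cone.*

Let $Y=V^*$, with any Euclidean norm, and view the members of $V$ as linear functions on $Y$. Let $\mathbf K\subset Y$ be the dual cone of $V\cap\mathcal L$. It is closed and pointed. The evaluation map $\pi\colon X\to Y$ is affine, and it sends $K$ into $\mathbf K$ and $U$ into $\operatorname{int}\mathbf K$.

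By the Lindelöf property, it suffices to treat a ball around one regular point, say $s=0$. We shall find $\delta>0$ and $\varphi\in\mathcal J(\operatorname{int}\mathbf K)$ such that $\varphi$ is steep at every $y\in\mathbf K$ with $\ell_s(y)=0$ for some $\|s\|\le\delta$. Then $\varphi\circ\pi$ serves for that ball.

Fix $L$ in the interior of $V\cap\mathcal L$ relative to $V$. The base $\Gamma=\{y\in\mathbf K:L(y)=1\}$ is compact. Membership in $\mathcal J$ amounts to the nonnegativity of
$$\begin{aligned}B_\varphi&=\frac{d^2}{d\theta^2}\Big|_{\theta=0}\nabla^2\varphi(y+\theta h)[v+\theta w,v+\theta w]\\&=\nabla^4\varphi(y)[v,h,v,h]+4\nabla^3\varphi(y)[v,h,w]+2\nabla^2\varphi(y)[w,w].\end{aligned} \tag{3.2}$$
Put $E=\|v\|\|h\|+\|w\|$. In this proof, $c$ and $C$ denote positive constants independent of $y\in\Gamma$, $v$, $h$, and $w$.

*Step 2: A reference function.*

Suppose $\nabla^2\varphi$ is homogeneous of degree $-1$. Euler's identities $\nabla^3\varphi(y)[y]=-\nabla^2\varphi(y)$ and $\nabla^4\varphi(y)[y]=-2\nabla^3\varphi(y)$ give
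$$B_\varphi=\nabla^4\varphi(y)[Z,Z],\qquad Z=v\odot h-w\odot y,$$
where $\odot$ is the symmetrized tensor product. Adding multiples of $y$ to $v$ and $h$ can be offset by changing $w$. For such $\varphi$, it therefore suffices to check $B_\varphi\geq 0$ when
$$y\in\Gamma\cap\operatorname{int}\mathbf K\qquad\text{and}\qquad L(v)=L(h)=0. \tag{3.3}$$
Under (3.3), we have $Z(L,L)=-L(w)$ and $2Z(L,\cdot)=-L(w)y-w$. Hence $\|w\|\le C\|Z\|$. Since $\|v\odot h\|\geq c\|v\|\|h\|$, it follows that $E\le C\|Z\|$.

Choose finitely many $\lambda_i$ in the interior of $V\cap\mathcal L$ whose tensor squares span the symmetric tensors over $V$. Set $\varphi_0=\sum_i\lambda_i\ln\lambda_i$. Under (3.3),
$$B_{\varphi_0}=2\sum_i\frac{Z(\lambda_i,\lambda_i)^2}{\lambda_i(y)^3}\ge cE^2. \tag{3.4}$$

*Step 3: A singular function.*

By regularity and compactness, there are $r>0$ and an open set $W\subset\{L>0\}$, containing $\Gamma\cap\{\ell_0=0\}$, such that $\nabla_s^2\ell_s(y)\succ0$ for $\|s\|\le r$ and $y\in W$. Choose $\delta\in\left]0,r\right[$ so small that the compact set
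$$\Gamma_\delta=\{y\in\Gamma:\ell_s(y)=0\text{ for some }\|s\|\le\delta\}$$
lies in $W$. Let $\chi\ge0$ be a smooth convex function on $\mathbb R^m$ that vanishes exactly on $\{\|s\|\le\delta\}$. Define
$$\tilde\ell_s=\ell_s+\chi(s)L,\qquad\rho(y)=\min_{\|s\|\le r}\tilde\ell_s(y).$$
The function $\rho$ is continuous, positively homogeneous, nonnegative on $\mathbf K$, and positive on $\operatorname{int}\mathbf K$. Its zero set in $\Gamma$ is $\Gamma_\delta$.

For $y$ near $\Gamma_\delta$, the minimizer $s(y)$ is unique, interior, and nondegenerate. So $s(\cdot)$ and $\rho$ are smooth on a neighborhood of $\Gamma_\delta$. Pick $\eta\in\left]0,\exp(-2)\right[$ such that this neighborhood contains $\Gamma\cap\{\rho\le2\eta\}$. Let $\zeta$ be a smooth function equal to $1$ on $[0,\eta]$ and to $0$ on $\left[2\eta,+\infty\right[$. Put
$$\psi=\zeta(\rho/L)\,\rho\ln(\rho/L).$$
This function is smooth and positively homogeneous on $\operatorname{int}\mathbf K$.

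*Step 4: $B_\psi\ge-CE^2$ for $y\in\Gamma\cap\operatorname{int}\mathbf K$.*

On the compact set $\Gamma\cap\{\rho\ge\eta\}$, the derivatives of $\psi$ are bounded, and (3.2) gives the claim. On $\Gamma\cap\{\rho<\eta\}$, we have $\psi=\rho\ln\rho-\rho\ln L$, and the second term has bounded derivatives. It remains to treat $\rho\ln\rho$ on this set.

Evaluating at $s=s(y)$, put
$$A=\tilde\ell_s(v),\qquad b=\nabla_s\tilde\ell_s(v),\qquad H=\nabla_s^2\tilde\ell_s(y),\qquad q=\langle b,H^{-1}b\rangle,\qquad\Lambda=-1-\ln\rho.$$
Here $H$ and $H^{-1}$ are bounded and positive definite, and $\Lambda\geq1$. The optimality condition $\nabla_s\tilde\ell_s(y)=0$ yields $\nabla\rho(y)[v]=A$ and $\nabla^2\rho(y)[v,v]=-q$. Hence
$$\nabla^2(\rho\ln\rho)(y)[v,v]=\frac{A^2}{\rho}+\Lambda q. \tag{3.5}$$

Let dots denote derivatives at $\theta=0$ along $(y+\theta h,v+\theta w)$, and put $\sigma=\|\dot s\|\le C\|h\|$. Differentiating the optimality condition gives
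$$H\dot s=-\nabla_s\tilde\ell_s(h),\qquad H\ddot s=-\nabla_s^3\tilde\ell_s(y)[\dot s,\dot s]-2\nabla_s^2\tilde\ell_s(h)\dot s.$$
Thus $\|\ddot s\|\le C\sigma\|h\|$ and $-\ddot\rho=\langle\dot s,H\dot s\rangle\ge c\sigma^2$.

For fixed $s$, the quantities $A$ and $b$ are linear in $v$, and $H$ is linear in $y$. Every term of their second derivatives therefore contains $\dot s$ or $\ddot s$, and
$$|\ddot A|+\|\ddot b\|\le C\sigma E,\qquad\|\ddot H\|\le C\sigma\|h\|. \tag{3.6}$$
We also have $\|b\|\le C\|v\|$, $\|\dot b\|\le CE$, and $\|\dot H\|\le C\|h\|$. In particular, $|\dot q|\le C\|b\|E$.

For the first term of (3.5),
$$\frac{d^2}{d\theta^2}\frac{A^2}\rho=\frac2\rho\Big(\dot A-\frac{A\dot\rho}\rho\Big)^2+\frac{2A\ddot A}\rho-\frac{A^2\ddot\rho}{\rho^2}\ge c\Big(\frac{|A|\sigma}\rho\Big)^2-C\,\frac{|A|\sigma}\rho\,E\ge-CE^2.$$
For the second term, the matrix version of this identity and (3.6) give
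$$\ddot q=2\big\|H^{-1/2}(\dot b-\dot HH^{-1}b)\big\|^2+2\langle\ddot b,H^{-1}b\rangle-\langle H^{-1}b,\ddot HH^{-1}b\rangle\ge-C\sigma\|b\|E.$$
Furthermore, $\ddot\Lambda=\dot\Lambda^2-\ddot\rho/\rho\ge\dot\Lambda^2+c\sigma^2/\rho$ and $q\ge c\|b\|^2$. Therefore
$$\begin{aligned}\frac{d^2}{d\theta^2}(\Lambda q)&\ge\Big(c\dot\Lambda^2\|b\|^2-C|\dot\Lambda|\|b\|E\Big)+\Big(\frac{c\sigma^2\|b\|^2}\rho-C\Lambda\sigma\|b\|E\Big)\\&\ge-C(1+\rho\Lambda^2)E^2.\end{aligned}$$
Since $\rho\Lambda^2$ is bounded, the claim follows.

*Last step.*

By (3.4) and Step 4, the function $\varphi=\psi+M\varphi_0$ belongs to $\mathcal J(\operatorname{int}\mathbf K)$ for large $M$.

Suppose $0\ne y\in\mathbf K$ and $\ell_s(y)=0$ with $\|s\|\le\delta$. Then $\rho$ and $\varphi_0$ are smooth near $y$, and $\rho(y)=0$. The derivative of $\rho$ in the direction $\pi(e)-y$ is $\ell_s(\pi(e))>0$. So the term $\rho\ln\rho$ makes $\varphi$ steep at $y$. At $y=0$, the function $\psi$ is linear along rays and $\varphi_0$ is steep. ∎

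**EXAMPLE 3.3** (curves with a small span). Let $s\mapsto\ell_s\in\mathcal L\smallsetminus\{0\}$ be analytic on an open interval, and suppose its span $V$ has dimension $d\le4$. Then its range is resolvable.

*Proof.* The Wronskian of linearly independent analytic functions has isolated zeros. So, outside a countable set of $s$, the derivatives $\ell_s,\ell_s',\dots,\ell_s^{(d-1)}$ form a basis of $V$.

Take such an $s$, and let $y$ be as in Definition 3.1. If the second derivative of the nonnegative function $y(\ell_\cdot)$ vanished at $s$, then so would all its derivatives of order at most three. This would force $y=0$. The family is thus regular at $s$. Proposition 3.2 covers these parameters, and the others contribute countably many singletons. ∎

Let $S$ be a compact smooth manifold of dimension $m\ge1$, and let $a\colon S\to X$ be smooth. We write
$$K_a=\{x\in X:(\forall s\in S)\ \ell_s(x)\ge0\},\qquad\ell_s(x)=1-\langle a(s),x\rangle. \tag{3.7}$$
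Then $0\in\operatorname{int}K_a$, and every boundary point has an *active index*, that is, a zero of $s\mapsto\ell_s(x)$.

If $S$ has no boundary, call $a$ *nondegenerate* when, for every $x\in K_a$, the Hessian of $s\mapsto\ell_s(x)$ is positive definite at every active index. This is the standard hypothesis for local reduction in semi-infinite programming [13], imposed at every feasible point.

**EXAMPLE 3.4.** If $S$ has no boundary, $a$ is nondegenerate, and $K_a$ is compact, then $K_a$ is admissible.

*Proof.* Condition (3.1) holds in every chart. Apply Propositions 3.2 and 2.7. ∎

### 3.2. Flat turning arcs.

The obstruction is a boundary curve along which the normal turns, although the boundary is flatter than a parabola in the direction of the curve.

**DEFINITION 3.5.** *Let $I$ be a compact interval of positive length. A* flat turning arc *of $K$ is a pair of $C^2$ maps $t\mapsto p_t\in\operatorname{bdry}K$ and $t\mapsto N_t$ on $I$, where $N_t$ is a unit outer normal at $p_t$ and $N_t'\ne0$, with the following property. There are $e\in U$, $\gamma\in\left]0,\frac12\right[$, and $\kappa>0$ such that, for all $t\in I$ and $\tau\in\left]0,1\right]$, the point $x_{t,\tau}=p_t+\tau(e-p_t)$ satisfies*

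(i) $x_{t,\tau}\pm\kappa\tau^\gamma p_t'\in K$;

(ii) *$x_{t,\tau}+u\in K$ whenever $u\perp N_t$ and $\|u\|\le\kappa\tau^{1-\gamma}$.*

Such arcs arise from the swallowtail, a familiar singularity of semi-infinite feasible sets [14]. In the next two statements, $S$ may have a boundary.

**DEFINITION 3.6.** *A point $p\in K_a$ is a* swallowtail point *if it has exactly one active index, this index is interior to $S$, and the following hold in some chart $z=(z_1,\bar z)\in\mathbb R\times\mathbb R^{m-1}$ centered there:*

(i) *$\ell_z(p)=(1+o(1))\,(z_1^4+\|\bar z\|^2)$ as $z\to0$;*

(ii) *the $m+3$ vectors $a,\ \partial_1a,\dots,\partial_ma,\ \partial_1^2a,\ \partial_1^3a$ are linearly independent at $z=0$.*

Give $z_1$ weight one and the components of $\bar z$ weight two. Then (i) says that the Taylor terms of weight at most four add up to $z_1^4+\|\bar z\|^2$.

**PROPOSITION 3.7.** *If $K_a$ has a swallowtail point, then $K_b$ has a flat turning arc for every $b$ in a neighborhood of $a$ in $C^\infty(S,X)$.*

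*Proof.* Write $F_x=1-\langle b(\cdot),x\rangle$. For $(b,x,z)$ near $(a,p,0)$, the matrix $\nabla^2F_x(z)$ is close to $\operatorname{diag}(0,2,\dots,2)$. It has a simple least eigenvalue $\lambda$, with a unit eigenvector $k$ close to the first coordinate vector. Both are smooth in $(x,z)$. Set
$$\Phi(x,z)=\big(F_x(z),\ \nabla F_x(z),\ \lambda,\ \nabla^3F_x(z)[k,k,k]\big)\in\mathbb R^{m+3}.$$
At $(a,p,0)$, Definition 3.6(i) gives $\Phi=0$ and $\nabla^3F_p(0)[k,k,\cdot]=0$. The rows of $\partial_x\Phi$ there are consequently the negatives of the vectors in Definition 3.6(ii). Thus $\partial_x\Phi$ is onto.

For $b$ near $a$, the implicit function theorem provides $p_0$ near $p$ with $\Phi(p_0,0)=0$. Starting from $(p_0,0)$, solve
$$z'=k,\qquad x'=-(\partial_x\Phi)^\dagger(\partial_z\Phi)k,$$
where $\dagger$ denotes the pseudoinverse. On a short interval $I$, this gives a smooth curve $(p_t,z_t)$ along which $\Phi=0$. Abbreviate $F_{p_t}$ to $F_t$, and let $k_t$ be the corresponding eigenvector.

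Write $z=z_t+\xi k_t+\omega$ with $\omega\perp k_t$, and put $r=(\xi^4+\|\omega\|^2)^{1/4}$. Give $\xi$ weight one and $\omega$ weight two. The equation $\Phi=0$ says that $F_t$ has no Taylor terms of weight less than four at $z_t$. The part of weight four is close to $\xi^4+\|\omega\|^2$, and the remainder is $O(r^5)$, uniformly in $b$ and $t$.

For $b$ close to $a$ and $I$ short, it follows that $F_t\ge r^4/2$ on a fixed neighborhood of $z=0$. Off that neighborhood, $F_t$ is bounded below by a positive constant, because it is close to $\ell_\cdot(p)$. Hence $p_t\in\operatorname{bdry}K_b$, with outer normal $N_t=b(z_t)/\|b(z_t)\|$. The vectors $b(z_t)$ and $\frac d{dt}b(z_t)$ are close to $a(0)$ and $\partial_1a(0)$, so they are independent. Thus $N_t'\ne0$.

Let $G_t=\partial_tF_t=-\langle b(\cdot),p_t'\rangle$. Differentiate the identities
$$F_t(z_t)=0,\qquad\nabla F_t(z_t)=0,\qquad\nabla^2F_t(z_t)[k_t,k_t]=0,$$
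using $z_t'=k_t$ and $\Phi=0$. The result is
$$G_t(z_t)=0,\qquad\nabla G_t(z_t)=0,\qquad\nabla^2G_t(z_t)[k_t,k_t]=0.$$
So $G_t=O(r^3)$. If $u\perp N_t$, then $\langle b(\cdot),u\rangle$ vanishes at $z_t$ and is $O(\|u\|r)$. Therefore, on all of $S$,
$$|\langle b,p_t'\rangle|\le CF_t^{3/4}\qquad\text{and}\qquad|\langle b,u\rangle|\le C\|u\|F_t^{1/4}.$$

Take $e=0$. Since $F_t$ is bounded, $F_{x_{t,\tau}}=(1-\tau)F_t+\tau\ge c(F_t+\tau)$ for some $c>0$. Both $\tau^{1/4}F_t^{3/4}$ and $\tau^{3/4}F_t^{1/4}$ are at most $F_t+\tau$. Hence Definition 3.5 holds with $\gamma=\frac14$ and small $\kappa$. ∎

**EXAMPLE 3.8.** The compact semialgebraic set
$$T=\{x\in\mathbb R^4:(\forall s\in\mathbb R)\ \ 1+x_1\cos s+x_2\sin s+x_3\cos2s+x_4\sin2s\ge0\} \tag{3.8}$$
has a swallowtail point.

*Proof.* Here $S$ is the circle and $a(s)=-(\cos s,\sin s,\cos2s,\sin2s)$. The point $p=(-\frac43,0,\frac13,0)$ gives $\ell_s(p)=\frac23(1-\cos s)^2$, whose only zero has order four. Up to sign, the vectors $a,a',a'',a'''$ at $0$ are
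$$(1,0,1,0),\quad(0,1,0,2),\quad(1,0,4,0),\quad(0,1,0,8).$$
They are independent. Rescaling $s$ gives the required chart. ∎

## 4. Main results.

**THEOREM 4.1** (obstruction). *If $K$ has a flat turning arc, then $K$ is not weakly admissible.*

*Proof.* We shall show that (2.2) bounds the average inward slope along the arc. Keep the notation of Definition 3.5, and put
$$\nu_t=e-p_t,\qquad v_t=N_t'.$$
Then $v_t\perp N_t$. Also $p_t'\perp N_t$, since $\langle N_t,p_{t'}\rangle$ is maximal at $t'=t$. Because $\langle N_t,v_t'\rangle=-\|N_t'\|^2$ and $\langle N_t,\nu_t\rangle<0$, we may write
$$v_t'=\alpha_t\nu_t+u_t,\qquad u_t\perp N_t,\qquad\alpha_t\ge\alpha>0. \tag{4.1}$$
All these vectors are bounded on $I$.

In Steps 1–4, let $f$ be convex and smooth on a neighborhood of $K$, and assume (2.2) and $\|\nabla^2f(e)\|\le1$. The letter $C$ denotes constants that depend only on the data of Definition 3.5, and not on $f$. Put
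$$g=\nabla^2f(x_{t,\tau}),\qquad h=g[\nu_t,\nu_t],\qquad H(t)=\int_0^{1/2}h\,d\tau.$$
Note that $\partial_\tau g=\nabla^3f(x_{t,\tau})[\nu_t]$ and that $H$ is continuous on $I$.

*Step 1: The inward direction.*

By Proposition 2.6(i), $\tau g$ is nondecreasing in $\tau$. It is therefore bounded by $\nabla^2f(e)$, and
$$\|g\|\le\frac1\tau,\qquad\partial_\tau(\tau h)\ge0,\qquad\int_0^{1/2}\partial_\tau(\tau h)\,d\tau\le C. \tag{4.2}$$

*Step 2: For every unit vector $u\perp N_t$, the function $q=g[u,u]$ satisfies*
$$q\le C\tau^{2\gamma-1}\qquad\text{and}\qquad\int_0^{1/2}\tau^{-2\gamma}q\,d\tau\le C\big(1+H(t)\big). \tag{4.3}$$

By Definition 3.5(ii), we may apply Proposition 2.6(ii) with $c=x=x_{t,\tau}$ and $d=\kappa\tau^{1-\gamma}u$. As $\nabla^3f$ is symmetric, we obtain
$$|\partial_\tau q|=\big|\nabla^3f(x_{t,\tau})[u,u,\nu_t]\big|\le C\tau^{\gamma-1}\sqrt{qh}. \tag{4.4}$$
With (4.2), this gives $|\partial_\tau\sqrt{1+q}|\le C\tau^{\gamma-3/2}$. Integrate from $\tau$ to $1$. Since $\gamma<\frac12$, the first bound follows.

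For the second bound, integrate by parts and use (4.4):
$$\begin{aligned}\int_0^{1/2}\tau^{-2\gamma}q\,d\tau&\le C+C\int_0^{1/2}\tau^{1-2\gamma}|\partial_\tau q|\,d\tau\\&\le C+C\int_0^{1/2}\tau^{-\gamma}\sqrt{qh}\,d\tau\\&\le C+\frac12\int_0^{1/2}\tau^{-2\gamma}q\,d\tau+CH(t).\end{aligned}$$
The integral on the left is finite, so the middle term can be absorbed.

*Step 3: For every $\varepsilon\in\left]0,1\right[$, with $C$ independent of $\varepsilon$,*
$$\int_0^{1/2}\big|\nabla^3f(x_{t,\tau})[p_t',\nu_t,v_t]\big|\,d\tau\le C\varepsilon^{-1/2-\gamma}+C\varepsilon^{1/2-\gamma}H(t). \tag{4.5}$$

Let $\tau\le\frac12$ and $x=x_{t,\tau}$. Inequality (2.3) with $c=x_{t,2\tau}$ gives $\tau\partial_\tau g\preceq g$. Now take $c=x_{t,\varepsilon\tau}$. Then
$$Q_{x,c}=g+(1-\varepsilon)\tau\partial_\tau g=(1-\varepsilon)\partial_\tau(\tau g)+\varepsilon g.$$
Consequently,
$$Q_{x,c}[v_t,v_t]\le2g[v_t,v_t]\qquad\text{and}\qquad Q_{x,c}[\nu_t,\nu_t]\le\partial_\tau(\tau h)+\varepsilon h.$$
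By Definition 3.5(i), Proposition 2.6(ii) applies with $d=\kappa(\varepsilon\tau)^\gamma p_t'$. It yields
$$\begin{aligned}\big|\nabla^3f(x)[p_t',\nu_t,v_t]\big|&\le C(\varepsilon\tau)^{-\gamma}\sqrt{\big(\partial_\tau(\tau h)+\varepsilon h\big)\,g[v_t,v_t]}\\&\le C\varepsilon^{-\gamma}\Big(\varepsilon^{-1/2}\big(\partial_\tau(\tau h)+\varepsilon h\big)+\varepsilon^{1/2}\tau^{-2\gamma}g[v_t,v_t]\Big).\end{aligned}$$
Integrating and using (4.2) and (4.3), we get (4.5).

*Step 4: $\int_IH(t)\,dt\le C$.*

This is where the turning of the normal is used. We have $\partial_tx_{t,\tau}=(1-\tau)p_t'$ and $\nu_t'=-p_t'$. Hence, by (4.1),
$$\alpha_th=\partial_t\big(g[\nu_t,v_t]\big)+g[p_t',v_t]-g[\nu_t,u_t]-(1-\tau)\nabla^3f(x_{t,\tau})[p_t',\nu_t,v_t]. \tag{4.6}$$
The vectors $v_t$, $u_t$, and $p_t'$ are orthogonal to $N_t$. So (4.2), (4.3), and the Cauchy–Schwarz inequality give
$$|g[\nu_t,v_t]|+|g[\nu_t,u_t]|\le C\tau^{\gamma-1},\qquad|g[p_t',v_t]|\le C\tau^{2\gamma-1}.$$
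Both bounds are integrable at $0$.

Integrate (4.6) over $I\times\left]0,\frac12\right]$. The first term on the right reduces to values of $g[\nu_t,v_t]$ at the endpoints of $I$. The first three terms thus contribute at most $C$. By (4.5),
$$\alpha\int_IH\,dt\le C\varepsilon^{-1/2-\gamma}+C\varepsilon^{1/2-\gamma}\int_IH\,dt.$$
Since $\gamma<\frac12$, we can fix $\varepsilon$ with $C\varepsilon^{1/2-\gamma}\le\alpha/2$. This proves the claim.

*Last step: Removal of the smoothness assumption.*

Suppose $K$ is weakly admissible, and now let $f$ be as in Definition 2.2. Choose a closed ball $B\subset U$ with center $e$ and radius $r$, and a smooth probability density $\omega$ supported in $B$. For $\delta\in\left]0,1\right[$, put
$$f_\delta(x)=\int f\big((1-\delta)x+\delta z\big)\,\omega(z)\,dz.$$
This function is convex and smooth on a neighborhood of $K$. It satisfies (2.2), because
$$D_{f_\delta}(c,y)=\int D_f\big((1-\delta)c+\delta z,\ (1-\delta)y+\delta z\big)\,\omega(z)\,dz.$$
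As $\delta\downarrow0$, we have $\nabla f_\delta\to\nabla f$ uniformly on compact subsets of $U$.

For a unit vector $w$ and $\theta\in[0,r]$, the point $e$ is the midpoint of $e\pm\theta w$. Proposition 2.6(i) therefore gives $\nabla^2f_\delta(e)\preceq2\nabla^2f_\delta(e+\theta w)$. Integrating in $\theta$, we find
$$\nabla^2f_\delta(e)[w,w]\le\frac2r\big\langle\nabla f_\delta(e+rw)-\nabla f_\delta(e),w\big\rangle\le M,$$
with $M>0$ independent of $\delta$ and $w$.

Apply Step 4 to $f_\delta/M$ and let $\delta\downarrow0$. For every $\tau\in\left]0,\frac12\right]$, we obtain
$$\int_I\big\langle\nabla f(x_{t,1/2})-\nabla f(x_{t,\tau}),\ e-p_t\big\rangle\,dt\le CM.$$
The integrand is nonnegative. By Fact 2.1, it increases to $+\infty$ for every $t$ as $\tau\downarrow0$. This contradicts the monotone convergence theorem. ∎

Below, *definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. This class contains all semialgebraic sets, all compact subanalytic sets, and the exponential and power cones. We use three standard properties; see [10] and [11].

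* A definable set is a finite union of analytic cells. These are definable connected analytic manifolds, each parametrized by an open subset of a Euclidean space.
* The cells can be chosen so that a given definable function is analytic on each.
* A definable nowhere dense subset of a cell has smaller dimension than the cell.

**THEOREM 4.2** (the critical dimension).

(i) *Suppose $K$ is definable. If $n\le3$, or if $K$ is a cone and $n\le4$, then $K$ is admissible.*

(ii) *For every $n\ge4$, some compact semialgebraic $K$ is not weakly admissible. For every $n\ge5$, the same is true of some semialgebraic cone.*

*Proof.* (i): We may assume $K\ne X$. If $n\le3$, let $B=\{\ell\in\mathcal L:\ell(e)=1\}$. If $K$ is a cone and $n=4$, keep only the linear functions in this set. In either case, $B$ is compact, convex, and definable, and its linear span has dimension at most four.

For $x\in\operatorname{bdry}K$, the set $\{\ell\in B:\ell(x)=0\}$ is a nonempty compact face of $B$. It therefore contains an extreme point of $B$. By Proposition 2.7, it suffices to show that the definable set $\operatorname{ext}B$ is resolvable.

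Decompose $\operatorname{ext}B$ into analytic cells. No cell contains a segment, so each has dimension at most two. Cells of dimension zero are singletons, and cells of dimension one are covered by Example 3.3. The same reasoning shows that every definable subset of $B$ of dimension at most one is resolvable.

Let $\Sigma$ be a cell of dimension two. Since it contains no segment, it is a nonplanar surface in the three-dimensional affine hull of $B$. A smooth surface whose Gauss curvature vanishes on an open set contains a segment [9, Section 5-8]. Hence the zero set of the Gauss curvature of $\Sigma$ is nowhere dense. It has dimension at most one and is resolvable.

Consider any other point of $\Sigma$, and take $V=\operatorname{span}B$ and $y$ as in Definition 3.1. On the affine hull of $B$, the functional $y$ is a nonzero affine function that vanishes on the tangent plane of $\Sigma$. The Hessian of $y|_\Sigma$ is thus a nonzero multiple of the second fundamental form. It is nonsingular and positive semidefinite, hence positive definite. Proposition 3.2 covers these points.

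(ii): By Example 3.8, Proposition 3.7, and Theorem 4.1, the set $T$ is not weakly admissible. By Proposition 2.4, neither are the products of $T$ with cubes, nor the cones over these sets. ∎

**THEOREM 4.3** (generic semi-infinite sets). *Let $S$ be a compact smooth manifold without boundary, of dimension $m\ge1$, and suppose $n\ge m+3$. Let $\mathcal A$ be the open set of all $a\in C^\infty(S,X)$ for which $K_a$ is compact. Then $\mathcal A$ has an open dense subset on which the following are equivalent:*

(i) *$K_a$ is admissible;*

(ii) *$K_a$ is weakly admissible;*

(iii) *$a$ is nondegenerate.*

*The implications* (iii)$\Rightarrow$(i)$\Rightarrow$(ii) *hold on all of $\mathcal A$.*

*Proof.* The last sentence follows from Example 3.4.

Let $\mathcal N$ be the set of nondegenerate $a\in\mathcal A$. It is open: the sets $K_a$ are locally uniformly bounded, and degenerate active indices pass to limits. Let $\mathcal W$ be the interior of the set of $a\in\mathcal A$ for which (ii) fails. All three statements are true on $\mathcal N$ and false on $\mathcal W$. It remains to approximate a given $a\in\mathcal A\smallsetminus\mathcal N$ by members of $\mathcal W$.

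Choose $p\in K_a$ with a degenerate active index $s_0$, and put $F=\ell_\cdot(p)\ge0$. Note that $p\ne0$. Take a chart centered at $s_0$ whose first coordinate vector lies in the kernel of the Hessian of $F$. Nonnegativity forces $\partial_1^3F(0)=0$. So $F$ has no Taylor terms of weight less than four. Its part of weight four is a positive semidefinite quadratic form in $(z_1^2,\bar z)$.

Let $\psi$ be a smooth function on $S$ that equals $z_1^4+\|\bar z\|^2$ near $s_0$ and is positive off $s_0$. For small $\delta>0$, replace $a$ by $a-\delta\psi\,p/\|p\|^2$. This replaces $F$ by $F+\delta\psi$. The new function vanishes only at $s_0$, and its quadratic form is positive definite. Completing the square gives a change of chart
$$(z_1,\bar z)\mapsto\big(\alpha z_1,\ M(\bar z+z_1^2\beta)\big),\qquad\alpha>0,\quad M\text{ invertible},$$
after which Definition 3.6(i) holds.

In the new chart, the $m+2$ vectors $\partial_1a,\dots,\partial_ma,\partial_1^2a,\partial_1^3a$ at $0$ lie in $p^\perp$, whereas $\langle a(0),p\rangle=1$. Since $\dim p^\perp=n-1\ge m+2$, we can make them independent by adding to $a$ an arbitrarily small smooth map with values in $p^\perp$. This does not change $\ell_\cdot(p)$, and it makes $p$ a swallowtail point. By Proposition 3.7 and Theorem 4.1, the perturbed map belongs to $\mathcal W$. ∎

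**REMARK 4.4** (scope). These theorems do not classify all semialgebraic sets of dimension four or more. The functions supplied by Proposition 2.7 establish existence, and we make no claim about the cost of evaluating them. The negative results exclude (2.2). They do not say that every iteration of forward projections on such a domain diverges.

## 5. Applications.

### 5.1. Sets of polynomials.

**APPLICATION 5.1** (nonnegative forms and sums of squares). Consider real forms of degree $2d\geq2$ in $N\ge2$ variables. Let $K$ be any closed convex set that contains the sums of squares and consists of nonnegative forms. Then $K$ is admissible if $d=1$, and it is not weakly admissible if $d\ge2$.

*Proof.* The case $d=1$ is Example 2.5. Let $d\ge2$. The substitution $(\xi_1,\xi_2)=(\cos\frac s2,\sin\frac s2)$ identifies binary quartic forms $q$ with trigonometric polynomials of degree at most two. Let $R$ be the sum of the squares of all monomials of degree $d$ that involve some $\xi_j$ with $j\ge3$. Consider the affine space of forms
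$$(\xi_1^2+\xi_2^2)^{d-2}\,q(\xi_1,\xi_2)+R,$$
where $q$ has mean one on the unit circle.

If such a form is nonnegative, then $q\geq0$. Conversely, if $q\ge0$, then the form is a sum of squares, because nonnegative binary forms are. So this section of $K$ is affinely equivalent to $T$. For $q=(\xi_1^2+\xi_2^2)^2$, the form has a positive definite diagonal Gram matrix, and hence lies in $\operatorname{int}K$. Now apply Proposition 2.4. ∎

The cone of nonnegative binary quartics is a linear image of the $3\times3$ semidefinite cone. Its dual is the section of that cone by the Hankel matrices. Admissibility is therefore preserved neither by linear images nor by duality.

**APPLICATION 5.2** (polynomials on an interval). Among polynomials of degree at most $d$, let $K$ be either the cone of those that are nonnegative on $[-1,1]$, or the unit ball of the uniform norm on $[-1,1]$. Then $K$ is admissible if $d\le3$, and it is not weakly admissible if $d\ge4$.

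*Proof.* For $d\le3$, each of the constraint families $x\mapsto x(s)$, $x\mapsto1-x(s)$, and $x\mapsto1+x(s)$ spans a space of dimension at most four. Use Example 3.3 on $\left]-1,1\right[$, add the endpoints, and apply Proposition 2.7.

Let $d\ge4$. For the ball, take $S=[-1,1]\times\{\pm1\}$ and $a(s,\pm1)=\pm(1,s,\dots,s^d)$. The polynomial $1-s^4$ is then a swallowtail point.

For the cone, restrict to the affine space $\{1+s^4+u(s):\deg u\le3\}$, which meets the interior. The section is $K_a$ with $a(s)=-(1,s,s^2,s^3)/(1+s^4)$, and $u=-1$ is a swallowtail point. Propositions 3.7 and 2.4 and Theorem 4.1 finish the proof. ∎

The next family shows that both alternatives in Theorem 4.3 occur when $S$ is the circle and $n=4$.

**APPLICATION 5.3** (two harmonics). Let $1\le j<k$ be integers. The set
$$\{x\in\mathbb R^4:(\forall s\in\mathbb R)\ \ 1+x_1\cos js+x_2\sin js+x_3\cos ks+x_4\sin ks\ge0\}$$
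is admissible if and only if $j$ does not divide $k$.

*Proof.* The set is compact. After rescaling $s$, assume that $j$ and $k$ are coprime. As in Example 3.8, the vectors $a,a',a'',a'''$ are independent. A degenerate active index can be translated to $s=0$, where it is a zero of order at least four. This determines the polynomial:
$$F(s)=\frac{k^2(1-\cos js)-j^2(1-\cos ks)}{k^2-j^2}=\frac{j^2k^2}{24}s^4+O(s^6).$$
If $j\ge2$, then $F(2\pi/j)<0$. So no degenerate active index exists, and Example 3.4 applies.

If $j=1$, we use the inequality $|\sin k\theta|<k|\sin\theta|$, valid when $\sin\theta\ne0$. It shows that $F>0$ on the circle except at $s=0$. Thus $F$ is a swallowtail point, and Proposition 3.7 and Theorem 4.1 apply. ∎

### 5.2. Projection algorithms.

For compact definable sets, an arbitrarily small enlargement removes the obstruction.

**APPLICATION 5.4** (parallel bodies). Let $K_0$ be a nonempty compact convex definable set, in any dimension, and let $\varepsilon>0$. Then $K=\{x:\operatorname{dist}(x,K_0)\le\varepsilon\}$ is admissible.

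*Proof.* Let $\sigma_K$ be the support function of $K$. Partition the unit sphere into analytic cells on which $\sigma_K$ is analytic, and put $\ell_N=\sigma_K(N)-\langle N,\cdot\rangle$. If $x\in K$ and $\ell_{N_0}(x)=0$, then $x-\varepsilon N_0\in K_0$. Hence
$$\ell_N(x)\ge\varepsilon\big(1-\langle N,N_0\rangle\big)=\tfrac\varepsilon2\|N-N_0\|^2.$$
So (3.1) holds on each cell of positive dimension. Apply Propositions 3.2 and 2.7. ∎

**APPLICATION 5.5** (mixed backward and forward projections). Let $K$ be covered by Example 3.4, Theorem 4.2(i), or Application 5.4, and let $f$ be the function constructed for it. Let $(C_i)$ be finitely many closed convex sets with a common point in $U$. Assign to each $C_i$ either its backward or its forward Bregman projection with respect to $f$. Start in $U$ and apply these maps in any order that uses each infinitely often.

By [4, Theorem 4.1 and Application 5.2], the iterates remain in $U$ and converge to a point of $U\cap\bigcap_iC_i$. The same conclusion holds for the four parallel methods in [4, Applications 5.6–5.9].
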